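# Multi-View Active Learning with Malicious Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zhou analyzed multi-view active learning under $\alpha$-expansion and Tsybakov noise, and proposed extending the analysis to malicious noise. We determine how far such an extension can go. Suppose that an adversary supplies a fraction $\eta$ of the examples. We prove that for $\alpha\ge2$ the optimal excess error is exactly
$$\min\Big\{\frac12,\ \frac{(1-\eta)^{-1/2}-1}{2\sqrt{\alpha+2}-2}\Big\}.$$
For small $\eta$ and large $\alpha$ this is about $\eta/(4\sqrt\alpha)$, whereas the single-view optimum is $\eta/(2(1-\eta))$. Without labels, the same formula holds with $\alpha+2$ halved. When the uncorrupted labels are noise-free, we also find the optimum for every $\alpha<2$. Finally, we locate the thresholds at which the number of labels needed for error $\epsilon$ changes from zero to $O(\log\frac1\epsilon)$, then to $\widetilde\Theta(\frac1\epsilon)$, and then to infinity. The $1/\epsilon$ regime exists exactly when $\alpha<2$.

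## 1 Introduction

An active learner sees unlabeled instances and chooses which labels to request. The number of requests it needs is its *sample complexity*. In multi-view learning, each instance has two descriptions, and each description has its own hypothesis class. The instances on which two hypotheses from different views disagree are called *contention points*.

Wang and Zhou [16] introduced an $\alpha$-expansion condition for the non-realizable case: every pair of hypotheses must disagree at least $\alpha$ times as often as it agrees on the wrong side of the Bayes classifier. Under Tsybakov noise they gave the sample complexity bounds $\widetilde O(\log\frac1\epsilon)$ with a non-degradation condition and $\widetilde O(\frac1\epsilon)$ without it. They closed by proposing an extension to other kinds of noise, and named malicious noise.

Malicious noise [14, 12] attacks the information on which multi-view learning depends. The adversary chooses instances as well as labels, so it can manufacture contention points for the target itself. In the single-view setting, the optimal error at noise rate $\eta<1/2$ is $\eta/(2(1-\eta))$ [7, 5]. In this paper we find the corresponding optimum under $\alpha$-expansion and the number of labels needed to approach it. Our results are the following.

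- We prove matching lower and upper bounds on the error, with and without labels (Theorems 1 and 4). For small $\eta$ and large $\alpha$, both optima have order $\eta/\sqrt\alpha$. Error below $1/2$ can be guaranteed exactly when $\eta<\frac{\alpha+1}{\alpha+2}$ with labels, and exactly when $\eta<\frac{\alpha}{\alpha+2}$ without them. Thus two views can tolerate a corrupted majority.

- We determine when an exponential saving in labels survives malicious noise (Theorems 2 and 5). For $\alpha\ge2$, $O(\log\frac1\epsilon)$ labels come within any fixed factor greater than one of the optimal error. This holds with arbitrary label noise, including unbounded Tsybakov noise, and needs no non-degradation condition. For $\alpha<2$, approaching the optimal error requires $\Omega(\frac1\epsilon)$ labels.

- We show that the combined classifiers $h_+$ and $h_-$ of [16] cannot obtain this gain (Theorem 3). However they are trained, both can have error at least $\eta/2$ on a task that is $\alpha$-expanding for every $\alpha$.

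Section 2 reviews earlier work and Section 3 gives the model. Section 4 recalls $\alpha$-expansion and defines the two optimal errors. Sections 5 and 6 prove the lower and upper bounds, Section 7 derives the sample complexity, and Section 8 concludes.

## 2 Related Work

Blum and Mitchell [6] introduced co-training, and Balcan et al. [4] analyzed it under an expansion assumption. Wang and Zhou applied expansion to active learning in the realizable case [15] and the non-realizable case [16]. The use of agreement on unlabeled data to control error is due to Dasgupta et al. [10] and was developed by Balcan and Blum [3]. These analyses assume uncorrupted instances. We know of no earlier bounds for malicious noise under $\alpha$-expansion.

Valiant [14] defined malicious noise. Kearns and Li [12] proved the barrier $\eta/(1-\eta)$ for deterministic classifiers by making two targets induce the same corrupted distribution. Cesa-Bianchi et al. [7] proved the barrier $\eta/(2(1-\eta))$ for randomized classifiers. Blanc [5] recently attained it with sample size linear in the VC-dimension. Our formula tends to this value as $\alpha\to0$. Our lower bounds use the method of induced distributions from [12], but with many targets, each of which must be expanding with respect to all the others.

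Awasthi et al. [2] gave active learners that tolerate malicious noise for linear separators under isotropic log-concave distributions. Dasgupta [9] observed that rare positive examples obstruct active learning, and Hanneke and Yang [11] quantified this obstruction by the star number. Theorem 2 uses the same idea.

Our upper bounds share a scheme with Blanc [5] and Klivans et al. [13]. One keeps a distribution over hypotheses, predicts with a function of their votes that satisfies a pointwise inequality, and improves the distribution iteratively. Our weight update is the Prod update of Cesa-Bianchi et al. [8]. The new ingredients are payoffs that encode expansion exactly, and a test on the votes that shows when a label is unnecessary.

## 3 Preliminaries

Let $X=X_1\times X_2$ and let $\mathcal D$ be a distribution on $X\times\{0,1\}$. For $v=1,2$, let $\mathcal H_v$ be a class of binary functions on $X_v$ with VC-dimension at most $V$, where $V\ge1$. As in Section 5.1 of [16], the Bayes classifier $c_v$ of view $v$ belongs to $\mathcal H_v$, and $c_1(x_1)=c_2(x_2)$ almost surely. We write $c(x)$ for the common value and call $(\mathcal H_1,\mathcal H_2,\mathcal D)$ a *task*.

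A task is *realizable* if $y=c(x)$ almost surely. Otherwise we place no restriction on its label noise. All our lower bounds use realizable tasks, so they hold under the Tsybakov condition with any exponent.

Under *malicious noise of rate $\eta>0$*, each example is independently *clean* with probability $1-\eta$, in which case it is a fresh draw from $\mathcal D$. Otherwise both views and the label are chosen by an adversary who knows the task and the entire history. The learner knows $\mathcal H_1,\mathcal H_2,\alpha$ and $\eta$. It may inspect any number of instances and request the label of any of them. Our bounds on the number of labels hold for every run.

As in [7, 5], the learner outputs a randomized classifier $f:X\to[0,1]$, where $f(x)$ is the probability of predicting $1$. Its excess error is
$$d(f)=\mathbf E_{\mathcal D}\big[|f(x)-y|-|c(x)-y|\big].$$
The *error of a learner* is $\mathbf E\,d(f)$. On a realizable task, rounding $f$ at $1/2$ gives a deterministic classifier with at most twice the error.

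We use the following standard bound [1, Chapter 5], under the usual measurability assumptions.

**Lemma 1.** *Let $\mathcal S$ be a family of sets with growth function $\Pi$, and let $\widehat{\Pr}$ be the empirical distribution of $n$ independent draws from $\Pr$. With probability at least $1-4\Pi(2n)\exp(-n\delta/8)$, every $S\in\mathcal S$ satisfies $\Pr(S)\le2\widehat{\Pr}(S)+\delta$.*

By Sauer's lemma, a family of VC-dimension at most $V$ has $\Pi(n)\le(3n/V)^V$ for $n\ge V$.

## 4 $\alpha$-Expansion with Malicious Noise

For a pair $h=(h_1,h_2)\in\mathcal H_1\times\mathcal H_2$, write $h(x)=b$ if $h_1(x_1)=h_2(x_2)=b$. Write $h(x)=*$ if $x$ is a contention point. We say that $h$ is *unanimously wrong* at $x$ if $h(x)=1-c(x)$.

**Definition 1** ([16]). *A task is $\alpha$-expanding, for $\alpha>0$, if every pair $h\in\mathcal H_1\times\mathcal H_2$ satisfies*
$$\Pr\nolimits_{\mathcal D}\big(h(x)=*\big)\ \ge\ \alpha\,\Pr\nolimits_{\mathcal D}\big(h(x)=1-c(x)\big).\tag{1}$$

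The condition concerns only the clean distribution. Without corruption, it implies that any pair with little contention is close to $c$, so unlabeled data already identify the target. With corruption, the target may show contention $\eta$, and many wrong pairs may look equally good.

Throughout, let $A=\alpha+2$. The optimal error without labels will be
$$E_0=\frac{(1-\eta)^{-1/2}-1}{\sqrt{2A}-2}\qquad\text{for }\eta\le\frac\alpha A .$$
The optimal error with labels will be, for $\eta\le(\alpha+1)/A$,
$$E_1=\begin{cases}\dfrac{(1-\eta)^{-1/2}-1}{2\sqrt A-2}&\text{if }A\ge4(1-\eta),\\[3mm]\dfrac{2\eta}{A+\sqrt{A^2-16(A-1)\eta(1-\eta)}}&\text{if }A<4(1-\eta).\end{cases}$$
The first case always applies when $\alpha\ge2$. Each of $E_0$ and $E_1$ equals $1/2$ at the largest $\eta$ in its range.

We also define $K_0=2\sqrt{2A}-4$ and, for $0<w\le1$,
$$K(w)=2\min_{0<z\le1/(2w)}\Big(\frac1z+Az-2\Big)=\begin{cases}4\sqrt A-4&\text{if }w\le\sqrt A/2,\\4w+A/w-4&\text{otherwise.}\end{cases}$$
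These satisfy $0<K_0<K(w)\le A$. The next lemma supplies parameters for both the lower and the upper bounds.

**Lemma 2.** *Let $j\in\{0,1\}$, let $\eta$ be in the range of $E_j$, and put $e=E_j$. Then $e\le1/2$, and there are $w\in[1-\eta,1]$ and $s\in[1/A,1/2]$ such that*
$$2eAs+(1-2e)w=1,\tag{2}$$
$$\frac{2^je}{s}+\frac{1-2e}{w}=\frac1{1-\eta},\tag{3}$$
$$Ke=\frac w{1-\eta}+\frac1w-2,\tag{4}$$
*where $K=K_0$ if $j=0$ and $K=K(w)$ if $j=1$.*

**Proof:**

*Case 1: $j=0$.* Take $w=\sqrt{1-\eta}$ and $s=w/\sqrt{2A}$. The definition of $E_0$ says that $e\sqrt{2A}+1-2e=1/w$, which gives (2)–(4). The ranges follow from $\sqrt{2/A}\le w\le1$.

*Case 2: $j=1$ and $A\ge4(1-\eta)$.* Take $w=\sqrt{1-\eta}$ and $s=w/\sqrt A$. Now $2e\sqrt A+1-2e=1/w$, which gives (2)–(4). The ranges follow from $1/\sqrt A\le w\le\sqrt A/2$.

*Case 3: $j=1$ and $A<4(1-\eta)$.* Take $s=1/2$ and treat $e$ as a variable. Equation (2) gives $w=(1-Ae)/(1-2e)$. This decreases from $1$ at $e=0$ to $\sqrt A/2$ at some $e^*<1/A$.

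The left side of (3) equals $1$ at $e=0$, and equals $4/A>1/(1-\eta)$ at $e^*$. Hence (3) has a solution in $(0,e^*)$. On this interval, (3) is equivalent to
$$4(1-\eta)(A-1)e^2-Ae+\eta=0.$$
Both roots are positive, so the smaller root, which is $E_1$, lies in $(0,e^*)$. Since $s\le w$, equation (3) gives $w\ge1-\eta$. Adding $w$ times (3) to $1/w$ times (2) gives (4). $\square$

## 5 Lower Bounds for Multi-view Active Learning

Two of our constructions use the following *coordinate model*. Let $N=2^V$ and $X_1=X_2=\{0,1\}^N$. Each $\mathcal H_v$ consists of the $N$ coordinate functions, so its VC-dimension is at most $V$. A string $\sigma\in\{0,1,*\}^N$ denotes the instance with
$$(x_1)_i=\mathbf I(\sigma_i\ne0),\qquad(x_2)_i=\mathbf I(\sigma_i=1).$$
The pair that reads coordinate $i$ in both views takes the value $\sigma_i$.

### 5.1 The Situation Where the Targets Are Indistinguishable

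**Theorem 1.** *Let $\alpha>0$ and $V\ge1$. The following hold in the coordinate model.*

*(a) If $\eta\le\alpha/A$, every learner that requests at most $m$ labels has error at least $E_0\big(1-\sqrt{A\,2^{m-V}}\big)$ for some realizable $\alpha$-expanding task and some adversary.*

*(b) If $\eta\le(\alpha+1)/A$, every learner, with any number of labels, has error at least $E_1\big(1-\sqrt{A\,2^{-V}}\big)$ for some such task and some adversary.*

**Proof:** Take $e,s,w$ from Lemma 2, with $j=0$ for (a) and $j=1$ for (b). Define two distributions on strings with independent coordinates. Under $\nu$, a coordinate equals $0,1,*$ with probabilities $s,s,1-2s$. Under $\nu'$, it equals $0,*$ with probabilities $w,1-w$. For $\theta\in\{1,\dots,N\}$, define $\mathcal D_\theta$ by
$$\sigma\sim2e\,\nu(\cdot\mid\sigma_\theta\ne*)+(1-2e)\,\nu'(\cdot\mid\sigma_\theta\ne*),\qquad y=\sigma_\theta .$$
Coordinate $\theta$ predicts $y$ perfectly in both views.

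*Expansion.* Consider the pair that reads coordinate $i$ in view 1 and coordinate $i'$ in view 2. If $\theta\in\{i,i'\}$, it is never unanimously wrong. Suppose that $\theta\notin\{i,i'\}$.

In the first component, the pair is unanimously wrong with probability $s$ if $i=i'$ and $s(1-s)$ otherwise. Its contention there is at least $1-2s$. In the second component, view 2 is always correct and the contention is $1-w$.

Thus the pair is unanimously wrong with probability at most $2es$. By (2), its contention is at least
$$2e(1-2s)+(1-2e)(1-w)=2eAs-4es=\alpha\cdot2es.$$
This proves (1).

*The adversary.* For (a), let
$$P(\sigma)=(1-\eta)\Big[\frac es\,\nu(\sigma)+\frac{1-2e}w\,\nu'(\sigma)\Big].$$
By (3), this is a probability distribution. Its restriction to $\{\sigma_\theta\ne*\}$ is $1-\eta$ times the marginal of $\mathcal D_\theta$. The adversary draws from $P(\cdot\mid\sigma_\theta=*)$ and attaches the label $0$. The observed instances are then independent draws from $P$, whatever $\theta$ is. Once we fix the sequence of instances and the learner's coins, the learner has at most $M=2^m$ possible outputs.

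For (b), let
$$P(\sigma,y)=(1-\eta)\Big[\frac es\,\nu(\sigma)+\frac{1-2e}w\,\nu'(\sigma)\,\mathbf I(y=0)\Big],\qquad y\in\{0,1\}.$$
This is again a probability distribution by (3). Its restriction to $\{\sigma_\theta=y\}$ is $(1-\eta)\mathcal D_\theta$. The adversary draws from $P(\cdot\mid\sigma_\theta\ne y)$. Now the law of the entire labeled sequence is the same for all $\theta$. Once we fix this sequence and the coins, there is $M=1$ possible output.

*The error.* Put $\chi_\theta=\mathbf I(\sigma_\theta=1)-\mathbf I(\sigma_\theta=0)$ and $a_\theta(f)=\mathbf E_\nu[(f-\frac12)\chi_\theta]$. The first component of $\mathcal D_\theta$ alone gives
$$d(f)\ge\frac es\,\mathbf E_\nu\big[f\,\mathbf I(\sigma_\theta=0)+(1-f)\,\mathbf I(\sigma_\theta=1)\big]=e-\frac es\,a_\theta(f).$$
The functions $\chi_\theta$ are orthogonal in $L^2(\nu)$ and have squared norm $2s$. Bessel's inequality gives $\sum_\theta a_\theta(f)^2\le s/2$ for every $f$. Taking the maximum over the $M$ possible outputs, Cauchy–Schwarz yields
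$$\frac1N\sum_\theta\max_f|a_\theta(f)|\le\sqrt{\frac{Ms}{2N}}.$$
The error averaged over $\theta$ is therefore at least $e\big(1-\sqrt{M/(2sN)}\big)$. Since $s\ge1/A$, both claims follow. $\square$

The construction explains the square root. For each unit of error, the adversary spends order $1/s$ to hide the target in the first component. It spends order $\alpha s$ on the contention that (1) demands of the wrong pairs. The two costs balance when $s$ has order $1/\sqrt\alpha$.

### 5.2 The Situation Where Positive Examples Are Rare

When $\alpha<2$ and $\eta$ is small, $E_1$ is about $\eta/(\alpha+2)$. We now show that a learner with few labels cannot go below about $\eta/(2\alpha)$, which is larger.

**Theorem 2.** *Let $\alpha>0$, $V\ge1$ and $0<\gamma<1/2$. Put $\rho=\gamma\alpha/(6\alpha+3)$ and let $\eta\le\rho$. There are classes of VC-dimension at most $V$ for which every learner that requests at most $\rho V/\eta$ labels has error at least $(1-2\gamma)\eta/(2\alpha)$, for some realizable $\alpha$-expanding task and some adversary.*

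**Proof:** By Bertrand's postulate, choose a prime $q$ with
$$\frac{\alpha}{(2\alpha+1)\eta}\le q\le\frac{2\alpha}{(2\alpha+1)\eta}.$$
Then $q\ge3/\gamma$, and the label budget $m$ is at most $\gamma qV/3$.

An instance is either a special point $o$, or a point $(\xi,\zeta)\in\mathbb F_q^V\times\mathbb F_q$ marked as type 1 or type 2. Both views show the instance. For $\theta\in\mathbb F_q^V$, let $I_\theta=\mathbf I(\langle\theta,\xi\rangle=\zeta)$. The hypothesis $h_{\theta,1}$ equals $I_\theta$ on both types. The hypothesis $h_{\theta,2}$ equals $I_\theta$ on type 1 and $0$ on type 2. All hypotheses vanish at $o$.

On a shattered set, some $\theta$ satisfies all the equations. For each equation, another $\theta$ violates only that equation. Subtracting these vectors shows that the vectors $\xi$ in the set are linearly independent. Hence both classes have VC-dimension at most $V$.

Let $P$ spread mass $q\eta/(2\alpha)$ uniformly over type 1 and mass $q\eta$ uniformly over type 2, with the remainder at $o$. Within each type, the variables $I_\theta$ are pairwise independent with mean $1/q$.

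The event $B_\theta=\{\text{type 2},\ I_\theta=1\}$ has mass $\eta$. Let $\mathcal D_\theta$ be $P$ conditioned on the complement of $B_\theta$, with labels given by $h_{\theta,2}$. Both $h_{\theta,1}$ and $h_{\theta,2}$ are perfect under $\mathcal D_\theta$. The adversary draws from $P(\cdot\mid B_\theta)$ and attaches the label $0$. Thus the observed instances have law $P$, and every observed label is given by $h_{\theta,2}$.

*Expansion.* A pair $(h_{\theta',1},h_{\theta'',2})$ with $\theta'=\theta$ is never unanimously wrong. If $\theta'\ne\theta$, it can be unanimously wrong only at type 1 points with $I_{\theta'}\ne I_\theta$. These have $P$-mass $(\eta/\alpha)(1-1/q)$. The type 2 points with $I_{\theta'}=1$ and $I_\theta=0$ are contention points, and have $P$-mass $\eta(1-1/q)$. Both sets avoid $B_\theta$, so (1) holds.

*The number of outputs.* Fix the instances and the learner's coins. Call a positive answer *new* if its equation does not follow from the earlier positive answers. There are at most $V$ new answers. Their positions determine all answers, since any other request is positive exactly when it has type 1 and its equation follows from earlier positive answers. As $\theta$ varies, the number of outputs is therefore at most
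$$\sum_{i\le V}\binom mi\le(\gamma q)^V\le\gamma q^V .$$

*The error.* Take expectations uniformly over type 1. For an output $f$ with mean $\bar f$,
$$\mathbf E|f-I_\theta|=\frac1q+\Big(1-\frac2q\Big)\bar f-2\operatorname{Cov}(f,I_\theta).$$
Pairwise independence and Bessel's inequality give $\sum_\theta\operatorname{Cov}(f,I_\theta)^2\le\bar f/q$. Suppose that $\ell$ targets lead to this output. Summing over these targets gives
$$\sum_\theta\Big(\mathbf E|f-I_\theta|-\frac1q\Big)\ge\Big(1-\frac2q\Big)\ell\bar f-2\sqrt{\ell\bar f/q}\ge-\frac1{q-2}.$$
The average of $\mathbf E|f-I_\theta|$ over all targets is thus at least $1/q-\gamma/(q-2)\ge(1-2\gamma)/q$. Type 1 has $\mathcal D_\theta$-mass at least $q\eta/(2\alpha)$, which proves the theorem. $\square$

### 5.3 The Situation Where Few Classifiers Are Combined

The algorithms of [16] select one hypothesis from each class and return their conjunction $h_+$ and their disjunction $h_-$. The next theorem covers these and all other combination schemes.

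**Theorem 3.** *Let $\eta\le1/2$. Suppose that a learner in the coordinate model selects at most $k$ hypotheses from each class, using any number of labels. There are an adversary and a realizable task, $\alpha$-expanding for every $\alpha$, for which the following holds with probability at least $1-2k/2^V$. Every randomized function of the selected predictions has excess error at least $\eta/(6k)$, and at least $\eta/2$ if $k=1$.*

**Proof:** Let $s=1-\eta$ if $k=1$, and $s=1/k$ otherwise. Define $P$ as follows. With probability $\eta/(1-s)\le1$, draw $y$ uniformly, and let each $\sigma_i$ independently equal $y$ with probability $s$ and $*$ otherwise. With the remaining probability, let $\sigma=0^N$ and $y=0$.

For each $\theta$ we have $P(\sigma_\theta=*)=\eta$. Let $\mathcal D_\theta=P(\cdot\mid\sigma_\theta\ne*)$, and let the adversary draw from $P(\cdot\mid\sigma_\theta=*)$. Every hypothesis of view 1 is correct when $y=1$, and every hypothesis of view 2 is correct when $y=0$. Hence (1) holds for every $\alpha$.

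The law of the observations does not depend on $\theta$. So some $\theta$ is among the selected coordinates with probability at most $2k/2^V$. Suppose that it is not selected. Consider the pattern in which all selected hypotheses of view 1 say $1$ and all those of view 2 say $0$. Under $\mathcal D_\theta$, this pattern occurs together with each of the two labels with probability at least
$$\frac1{1-\eta}\cdot\frac{\eta}{1-s}\cdot\frac12\cdot s(1-s)^k.$$
Any function of the predictions has at least this error. The quantity equals $\eta/2$ for $k=1$ and is at least $\eta/(6k)$ for $k\ge2$. $\square$

Theorem 3 shows that error of order $\eta/\sqrt\alpha$ requires combining $\Omega(\sqrt\alpha)$ hypotheses. The learner in the next section keeps a weighted committee of pairs.

## 6 Multi-view Active Learning with Optimal Error

Fix parameters $w\in(0,1]$ and $K>0$. Given a distribution $\pi$ over pairs and an instance $x$, define for $b\in\{0,1\}$
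$$u_b=\pi\{h:h(x)=b\},\qquad z_b=\frac{u_b}w,\qquad z=z_0+z_1,\qquad T_b=z+\alpha z_{1-b}.$$
Averaging (1) over $\pi$ gives
$$\mathbf E_{\mathcal D}\,T_{c(x)}\le\frac1w.\tag{5}$$

The learner chooses a prediction $f\in[0,1]$ from the votes $(u_0,u_1)$. It then gives each pair $h$ a payoff $g_{h(x)}$, where $g_*=0$. We use three kinds of payoff, writing $t_+=\max\{t,0\}$.

- *Blind:* $g_b=(2-T_b+K|f-b|)_+$. This needs no label.
- *Labeled:* $g_b=\big(2-T_b+K(|f-y|-|b-y|)\big)_+$.
- *Strict:* $g_y=(2-T_y+K|f-y|)_+$ and $g_{1-y}=0$. This is used only for realizable tasks.

In all three cases, a clean example satisfies
$$g_{c(x)}\ge2-T_{c(x)}+K\big(|f-y|-|c(x)-y|\big).\tag{6}$$
A choice of prediction and kind of payoff is *fair* if $z_0g_0+z_1g_1\le1$ for both values of $y$. A *fair rule* makes a fair choice for every vector of votes.

**Lemma 3.** *A fair choice of the stated kind exists in each of the following cases.*

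*(a) Blind, if $K\le K_0$.*

*(b) Blind, if $w=1$, $K<2\alpha$ and $\max_bu_b\ge1-\tau$, where $\tau=\min\{\frac1{K+2},1-\frac K{2\alpha}\}$.*

*(c) Strict, if $K\le K(w)$.*

*(d) Labeled, if $K\le K(w)$ and either $\alpha\ge1$ or $K\le2\alpha$.*

**Proof:** Every choice is fair when $z=0$, so assume $z>0$. Choosing $f$ is equivalent to choosing nonnegative numbers $r_b=K|f-b|$ with $r_0+r_1=K$. Put $Q=(1-z)^2+2\alpha z_0z_1$. Direct calculation gives
$$z_0(2-T_0)+z_1(2-T_1)=1-Q,\qquad z_b(2-T_b)\le z_b(2-z_b)\le1.\tag{7}$$
To bound a sum of two positive parts by $1$, it suffices to bound each of the two terms and their sum.

(a) The numbers $\phi_b=1/z+T_b-2$ are nonnegative, and $\phi_0+\phi_1=2/z+Az-4\ge K_0$. We can therefore choose $r_b\le\phi_b$. Then $g_b\le1/z$, which is fair.

(b) Let $z_b\ge1-\tau$ and take $f=b$. The term for $b$ is at most $1$ by (7). The other term is at most $\tau(2+K)\le1$. Their sum is $1-Q+Kz_{1-b}$, and $Q\ge2\alpha(1-\tau)z_{1-b}\ge Kz_{1-b}$.

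(c) Let $\psi_b=1/z_b+T_b-2\in[0,\infty]$. Since $z\le1/w$, convexity gives
$$\psi_0+\psi_1=\sum_b\Big(\frac1{z_b}+Az_b-2\Big)\ge K(w)\ge K.$$
Choose $r_b\le\psi_b$. Then $z_yg_y\le1$ for both labels.

(d) Before taking positive parts, the payoffs are $2-T_y+r_y$ and $2-T_{1-y}-r_{1-y}$. By (7), it suffices to arrange
$$r_0\le\psi_0,\qquad r_1\le\psi_1,\qquad|z_0r_0-z_1r_1|\le Q.$$
Try $r_b=Kz_{1-b}/z$, which makes the last difference zero. If the first two conditions hold, we are done.

Otherwise, by symmetry, assume $Kz_0/z>\psi_1$. Then $z_0,z_1>0$. Take $r_1=\psi_1$ and $r_0=K-\psi_1\in[0,\psi_0]$. The difference becomes $Kz_0-z\psi_1>0$, so it remains to prove $K\le J$, where
$$J=\frac{Q+z\psi_1}{z_0}=\frac{2(1-z)^2}{z_0}+\frac1{z_1}+3\alpha z_1+\alpha z_0.$$

*Case 1: $\alpha<2$.* The middle two terms give $J\ge2\sqrt{3\alpha}$. This is at least $2\alpha$. For $1\le\alpha<2$ it is also at least $A\ge K(w)$.

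*Case 2: $\alpha\ge2$.* Let $t=\sqrt{A/2}-1$, so that $2t^2+4t=\alpha$. Using $2(1-z)^2/z_0\ge4t(1-z)-2t^2z_0$, we obtain
$$J\ge4t+\frac1{z_1}+(3\alpha-4t)z_1\ge4t+2\sqrt{2\alpha}\ge4\sqrt A-4=K(w).$$
The last inequality uses $4t\ge2\sqrt A-4$ and $2\alpha\ge A$. $\square$

**Table 1: Multi-view active learning with malicious noise**

> **Input:** A fair rule with parameters $w,K$, a sample size $n$, and a step size $\mu\le1/2$.
>
> **Process:**
>
> Read $n$ unlabeled instances. In each class, keep one hypothesis for every labeling that the class induces on them. Let $\mathcal C$ contain the pairs of kept hypotheses that have at most $2\eta n$ contention points among these instances. If $\mathcal C$ is empty, output any classifier. Otherwise give each pair weight $1$.
>
> **iterate:** $t=1,\dots,n$
>
> 1. Normalize the weights to a distribution $\pi_t$. Let $f_t:X\to[0,1]$ be the prediction that the rule makes from the votes of $\pi_t$.
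> 2. Read a new instance $x^t$. Request its label unless the rule uses blind payoffs at $x^t$.
> 3. Multiply the weight of each $h\in\mathcal C$ by $1+\mu\,(g_{h(x^t)}/w-1)$.
>
> **end iterate**
>
> **Output:** $\hat f=\frac1n\sum_tf_t$.

**Lemma 4.** *Consider an $\alpha$-expanding task. Let $\eta\le(\alpha+1)/A$, $1-\eta\le w\le1$, $0<K\le A$ and $0<\gamma<1$. For a suitable $\mu$ and $n=\Theta\big(\frac V{\gamma^2\eta}\log\frac2{\gamma\eta}\big)$, the learner in Table 1 satisfies*
$$K\,\mathbf E\,d(\hat f)\le\frac w{1-\eta}+\frac1w-2+\gamma\eta.\tag{8}$$
*The implied constants, here and in the proof, depend only on $\alpha$.*

**Proof:** Take $\delta=\gamma\eta/C_1$, $\mu=\gamma/C_1$ and $n=\lceil\frac{C_2V}{\gamma^2\eta}\log\frac2{\gamma\eta}\rceil$. We choose $C_1$ large, and then $C_2$ large in terms of $C_1$. Note that $1/w\le1/(1-\eta)\le A$ and $0\le g_b\le2+A$.

*The first sample.* By Chernoff's bound, with probability at least $1-\delta/2$ the first sample has at most $2\eta n$ corrupted examples and at least $n/(2A)$ clean ones. In that case, $\mathcal C$ contains the pair $c'$ that labels this sample as $(c_1,c_2)$ does.

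Given their positions, the clean examples are independent draws from $\mathcal D$. Apply Lemma 1 to the sets $\{h_v\ne c_v\}$ and to the contention sets. The growth function of the latter family is at most the product of the growth functions of the two classes. With total probability at least $1-\delta$, we get $\Pr_{\mathcal D}(c'(x)\ne c(x))\le\delta$, and every $h\in\mathcal C$ has contention at most $8A\eta+\delta$.

By (1), every $h\in\mathcal C$ then has $\Pr_{\mathcal D}(h(x)\ne c(x))=O(\eta)$. Hence every distribution on $\mathcal C$ satisfies
$$\mathbf E_{\mathcal D}[1-u_{c(x)}]=O(\eta).\tag{9}$$
We condition on a first sample with these properties.

*The weights.* Let $G_t=g_{c'(x^t)}/w-1\ge-1$. Fairness says that the total weight never increases. The final weight of $c'$ is therefore at most $|\mathcal C|$. Since $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$,
$$\sum_tG_t\le\frac{\ln|\mathcal C|}\mu+\mu\sum_tG_t^2.\tag{10}$$

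*The second moment.* Consider a clean example with $c'(x)=c(x)=b$, and put $\Delta=1-u_b+\eta$. If $u_b\ge1/2$, then $z_b=1+O(\Delta)$ and $T_b=1+O(\Delta)$. Fairness for the label $b$ gives
$$K|f-b|\le\frac1{z_b}+T_b-2=O(\Delta).$$
It follows that $g_b=1+O(\Delta)$ and $|G_t|=O(\Delta)$. The last bound is trivial if $u_b<1/2$.

All other examples together have probability at most $\eta+\delta$, and $|G_t|=O(1)$ always. By (9), $\mathbf E\,G_t^2=O(\eta)$.

*The first moment.* Write $\mathbf E_t$ for expectation given the history before $x^t$. Payoffs on corrupted examples are nonnegative. On clean examples, replacing $c'$ by $c$ changes the expected payoff by $O(\delta)$. Thus (5) and (6) give
$$\mathbf E_tG_t\ge\frac{1-\eta}w\Big(2-\frac1w+K\,d(f_t)\Big)-1-O(\delta).$$
The function $d$ is affine in $f$. Averaging over $t$ and applying (10), we obtain
$$K\,\mathbf E\,d(\hat f)\le\frac w{1-\eta}+\frac1w-2+O\Big(\frac{\ln|\mathcal C|}{\mu n}+\mu\eta+\delta\Big).$$
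Removing the conditioning adds at most $A\delta$. Finally, $\ln|\mathcal C|\le2V\ln(3n/V)$, so our choice of constants gives (8). $\square$

**Theorem 4.** *Let $\alpha>0$ and $0<\gamma<1$. Using $O_\alpha\big(\frac V{\gamma^2\eta}\log\frac2{\gamma\eta}\big)$ examples, the learner in Table 1 achieves the following against every adversary.*

*(a) If $\eta\le\alpha/A$, it has error at most $E_0+\gamma\eta$ on every $\alpha$-expanding task, and requests no labels.*

*(b) If $\eta\le(\alpha+1)/A$, it has error at most $E_1+\gamma\eta$ on every realizable $\alpha$-expanding task. If $\alpha\ge1$, this holds on every $\alpha$-expanding task.*

**Proof:** Take $w$ and $K$ from Lemma 2. For (a), use the rule of Lemma 3(a). For (b), use Lemma 3(d) if $\alpha\ge1$ and Lemma 3(c) otherwise. By (4) and (8), the error is at most $E_j+\gamma\eta/K$. Since $K\ge K_0$, it remains to rescale $\gamma$ by a factor that depends only on $\alpha$. $\square$

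Letting $V\to\infty$ in Theorem 1 and $\gamma\to0$ in Theorem 4 shows that $E_0$ and $E_1$ are the exact optimal errors over classes of finite VC-dimension, for the tasks covered by Theorem 4. Above the stated ranges of $\eta$, the optimum is $1/2$: the adversary can imitate a smaller noise rate, and the constant $f=1/2$ has excess error at most $1/2$.

For example, let $\alpha=98$ and let the adversary supply three quarters of the examples. The optimal error with labels is then exactly $1/18$.

## 7 The Sample Complexity with Malicious Noise

We now let $\epsilon$ and $\eta$ tend to zero with a fixed ratio $\kappa=\epsilon/\eta$. Define three thresholds as follows.

| | $0<\alpha<2$ | $\alpha\ge2$ |
|---|---|---|
| $\kappa_0$ | $1/(2\sqrt{2\alpha+4}-4)$ | $1/(2\sqrt{2\alpha+4}-4)$ |
| $\kappa_1$ | $1/(2\alpha)$ | $1/(4\sqrt{\alpha+2}-4)$ |
| $\kappa_2$ | $1/(\alpha+2)$ | $1/(4\sqrt{\alpha+2}-4)$ |

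Equivalently, $\kappa_0=1/K_0$, $\kappa_2=1/K(1)$ and $\kappa_1=\max\{\kappa_2,1/(2\alpha)\}$. We have $\kappa_2\le\kappa_1<\kappa_0$, and the first inequality is strict exactly when $\alpha<2$.

**Theorem 5.** *Fix $\alpha,\kappa>0$. Let $V$ be sufficiently large and $\epsilon$ sufficiently small in terms of $\alpha$ and $\kappa$, and put $\eta=\epsilon/\kappa$. Let $m^*$ be the least number of labels that guarantees error at most $\epsilon$ on all realizable $\alpha$-expanding tasks with VC-dimension at most $V$. With constants depending only on $\alpha$ and $\kappa$:*

*(a) If $\kappa>\kappa_0$, then $m^*=0$.*

*(b) If $\kappa_1<\kappa<\kappa_0$, then $\Omega(V)\le m^*\le O(V\log\frac1\epsilon)$.*

*(c) If $\kappa_2<\kappa<\kappa_1$, then $\Omega(\frac V\epsilon)\le m^*\le O(\frac V\epsilon\log\frac1\epsilon)$.*

*(d) If $\kappa<\kappa_2$, no number of labels suffices.*

*All statements also hold with arbitrary label noise, except that the upper bound in (c) is then asserted only for $\alpha\ge1$.*

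**Proof:** As $\eta\to0$, we have $E_0=(\kappa_0+o(1))\eta$ and $E_1=(\kappa_2+o(1))\eta$.

Theorem 4, with a small constant $\gamma$, gives (a) and the upper bound in (c). Theorem 1(b) gives (d). Theorem 1(a) gives $m^*\ge V-O(1)$ whenever $\kappa<\kappa_0$. In case (c) we have $\kappa<1/(2\alpha)$, so Theorem 2 with a small constant $\gamma$ gives the lower bound.

It remains to prove the upper bound in (b). Take $w=1$ and choose $K$ with $1/\kappa<K<1/\kappa_1$. Then $K<2\alpha$ and $K<K(1)$. Use the blind payoffs of Lemma 3(b) when $\max_bu_b\ge1-\tau$, and the labeled payoffs of Lemma 3(d) otherwise. By Lemma 4, the error is at most
$$\frac\eta K\Big(\frac1{1-\eta}+\gamma\Big).$$

A label is requested only if the example is corrupted or $1-u_{c(x)}>\tau$. Suppose that the first sample has the properties used in Lemma 4. By (9) and Markov's inequality, the conditional probability of a request in each round is at most some $p$ with $\eta\le p=O(\eta)$. The number of requests is stochastically dominated by a binomial variable with parameters $n$ and $p$. It exceeds $2pn$ with probability at most $\exp(-pn/3)\le\gamma\eta$.

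Stop the learner and output any classifier if it would exceed $2pn=O(V\log\frac1\epsilon)$ requests. Including the failure probability of the first sample, this adds $O(\gamma\eta)$ to the error. Since $1/K<\kappa$, the total is at most $\kappa\eta$ for a small constant $\gamma$ and all small $\eta$. $\square$

Theorem 5 gives the range of each of the two rates in [16] under malicious noise. The logarithmic bound holds above $\kappa_1$ and fails below it. Between $\kappa_2$ and $\kappa_1$, the bound $\widetilde O(1/\epsilon)$ holds and can be improved by at most a logarithmic factor.

## 8 Conclusion

We have determined how much $\alpha$-expansion protects against malicious noise. For large $\alpha$ it lowers the error from order $\eta$ to order $\eta/\sqrt\alpha$, and no further. This gain requires combining many pairs of hypotheses. Logarithmically many labels approach the optimal error exactly when $\alpha\ge2$.

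Three questions remain open. Theorem 5 leaves a logarithmic gap in cases (b) and (c). For $\alpha<1$ with noisy clean labels, $E_1$ is a lower bound that we have not matched. Finally, our learner enumerates a cover of the two classes, and we have not addressed its computational cost.
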